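\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Perm}{\mathsf{Perm}}
\newcommand{\nxt}{\mathsf{succ}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\bbR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Approximating the permissiveness of timed automata against a stochastic opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A controller for a timed automaton cannot realize delays exactly. Permissive
strategies account for this by proposing intervals of delays, from which an
opponent picks. We study the case where the delay is drawn uniformly at random,
and ask how long the intervals can be if the target has to be reached with
probability at least~$\lambda$.

For rational $0<\lambda<1$, we approximate this optimal permissiveness to any
precision in exponential time. This holds for all timed automata with
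diagonal-free guards, with cycles and any number of clocks. The inverse question
has no algorithmic answer: for intervals of length at least~$2$, the optimal
probabilities are exactly the lower semicomputable reals of $[0,1]$, and they
cannot be approximated. Permissiveness cannot be approximated either in
turn-based timed games whose second player moves with exact timing. Both
negative results hold with nine clocks.
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} are a standard model for systems whose correctness
depends on when actions take place. Reachability is decidable for them, and a
run to the target can be read as a schedule for a controller.

Such a schedule may be useless in practice, because a device performs each
action a little earlier or later than planned. Several semantics take this into
account. One can relax all guards and check that no bad behaviour
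appears~\cite{Pur00,DDMR08}. One can let an adversary shift the delays, by a
given amount~\cite{CHP11} or by a small enough one~\cite{BMS15}. One can also
let the controller announce an interval of delays at each step, and reward long
intervals~\cite{BFM15}.

Clement, J\'eron, Markey and Mentr\'e~\cite{CJMM20} measure such a
\emph{permissive} strategy by its shortest interval. They compute the optimal
permissiveness of acyclic timed automata and games against an antagonistic
opponent, and suggest a stochastic opponent as a topic for further work. This
matches a common form of timing requirement: jitter is random, some rate of
failure is accepted, and the designer needs to know how much jitter can be
tolerated at that rate.

In this paper we answer that question for uniformly distributed delays, without
any restriction on cycles. Let $\Val(p)$ be the optimal probability of reaching
the target with intervals of length at least~$p$, and let $\Perm_\lambda$ be the
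supremum of those~$p$ for which $\Val(p)\ge\lambda$. Guards are diagonal-free,
as in~\cite{CJMM20}. We prove that, for rational $0<\lambda<1$, the number
$\Perm_\lambda$ can be approximated to any precision in exponential time
(Theorem~\ref{thm-main}).

The difficulty comes from cycles. A controller may retry until a very rare
sequence of delays occurs, so discretization errors can be amplified without
bound. This obstacle is real: with nine clocks, $\Val(2)$ can be any lower
semicomputable real of $[0,1]$, including an uncomputable one
(Theorem~\ref{thm-values}). So the function $\Val$ cannot be computed, although
its generalized inverse can. The reason is that a controller who gives up a
little permissiveness can treat nearby configurations as equal. This makes rare
favourable events much more likely, and the randomness of the delays lets the
controller reuse the same margin indefinitely. The argument fails if a second
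player can test clocks exactly, and in such games $\Perm_\lambda$ cannot be
approximated (Theorem~\ref{thm-games}).

Section~\ref{sec-defs} gives the definitions and two basic lemmas.
Section~\ref{sec-algo} presents the algorithm, and Section~\ref{sec-limits} the
two negative results. The remaining proofs are in the appendices.

\section{Definitions}\label{sec-defs}

\subsection{Timed automata}

A \emph{timed automaton} $\calA$ has a set $\mathcal C$ of $k\ge1$ clocks, a
finite set~$L$ of locations containing an initial location~$\ell_0$ and a
target~$\ell_f$, and a finite set of transitions $t=(\ell,g,Z,\ell')$. Here
$Z\subseteq\mathcal C$ is the set of clocks to be reset. The guard~$g$ is a
conjunction of constraints $c\sim n$, with $c\in\mathcal C$, $n\in\mathbb N$ and
${\sim}\in\{<,\le,=,\ge,>\}$. We omit invariants, which can be moved into the
guards.

Let $M$ be the largest constant of~$\calA$. Guards do not distinguish values
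above~$M$, so we cap clocks at $M+1$. A \emph{configuration} is a pair
$s=(\ell,v)$ with $v\in[0,M+1]^{\mathcal C}$, and $s_0=(\ell_0,\mathbf 0)$.
Taking~$t$ after a delay~$d$ leads to
\[
\nxt(s,t,d)=\bigl(\ell',\ \min(v+d,M+1)[Z\to0]\bigr).
\]
Two configurations are \emph{within~$a$} of each other if they have the same
location and each clock differs by at most~$a$. In particular, $\nxt(s,t,d)$ and
$\nxt(s,t,d')$ are within $|d-d'|$.

\subsection{Permissive strategies against a stochastic opponent}

A \emph{move} from $s=(\ell,v)$ is a pair $([\alpha,\beta],t)$ where
$0\le\alpha<\beta<\infty$, the transition~$t$ leaves~$\ell$, and $v+d$ satisfies
its guard for all $d\in[\alpha,\beta]$. Its \emph{length} is $\beta-\alpha$, and
its \emph{outcomes} are the configurations $\nxt(s,t,d)$ for
$d\in[\alpha,\beta]$. \emph{Weak moves} are defined in the same way, after making
all inequalities of the guard non-strict.

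A \emph{strategy} maps each history, in a Borel-measurable way, to a move or to
the decision to give up. The opponent draws the delay uniformly in
$[\alpha,\beta]$, and the player observes it. The player wins on
reaching~$\ell_f$.

\begin{definition}
A strategy is \emph{$p$-permissive} if all its moves have length at least~$p$.
We write $\Val(p)$ for the supremum of the winning probabilities from~$s_0$ of
$p$-permissive strategies. The \emph{permissiveness at confidence~$\lambda$} is
\[
\Perm_\lambda=\sup\{p>0\mid\Val(p)\ge\lambda\},\qquad\text{with }\sup\varnothing=0.
\]
\end{definition}

\begin{remark}
The closest model we know of is that of Oualhadj, Reynier and
Sankur~\cite{ORS14}. They also perturb delays at random, and solve qualitative
B\"uchi problems for small enough perturbations. Here both the size of the
perturbation and the probability are quantitative.

In stochastic timed games, comparing the optimal probability with a threshold is
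undecidable~\cite{BF09}, even with a single player and four
clocks~\cite{ABKMT16}. Those reductions use exact delays, which our model
forbids, and they do not address approximation. Approximation algorithms are
known for other continuous decision processes, under hypotheses such as positive
cost rates~\cite{BKKNR15} or a Lipschitz value function~\cite{GKMW22}. In our
setting retrying costs nothing, and values are discontinuous.
\end{remark}

\begin{example}\label{ex}
Take the first example of~\cite{CJMM20}. A transition from $\ell_0$ to~$\ell_1$
has guard $x\le1\wedge y\le1$ and resets~$y$. A transition from $\ell_1$
to~$\ell_f$ has guard $1\le x\le2\wedge y\le1$. If the first delay is~$d$, the
longest second move has length~$d$. For $p\le1$, it is optimal to start with
$[1-p,1]$, so $\Val(p)=\min(1,(1-p)/p)$. Hence $\Perm_\lambda=1/(1+\lambda)$,
whereas an antagonistic opponent allows only~$1/2$.

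Now add an unguarded transition from $\ell_1$ to~$\ell_0$ that resets both
clocks. Then $\Val(p)=1$ for $p<1$, and $\Val(1)=0$. The expected number of
retries tends to infinity as $p$ approaches~$1$.
\end{example}

\subsection{Following a virtual run}

Our strategy will keep a \emph{virtual} configuration in memory, and derive its
real moves from virtual ones. We say that $s'=(\ell,v')$ \emph{follows}
$s=(\ell,v)$ with \emph{offset}~$\theta$ and \emph{tolerance}~$E$ if
\[
|\theta|<E\qquad\text{and}\qquad|v'(c)-v(c)-\theta|<E\quad\text{for all }c\in\mathcal C.
\]
A \emph{jump of size~$a$} replaces $s$ with a configuration within~$a$ of it. It
increases the tolerance by~$a$. Shrinking an interval to absorb an error, as in
item~(a) below, comes from the proof of Lipschitz continuity in~\cite{CJMM20}.

\begin{lemma}\label{lem-follow}
Let $s'$ follow $s$ with offset~$\theta$ and tolerance~$E$. Let
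$([\alpha,\beta],t)$ be a weak move from~$s$ of length greater than~$2E$.
\begin{enumerate}
\item[(a)] With $I'=[\alpha-\theta+E,\ \beta-\theta-E]$, the pair $(I',t)$ is a
move from~$s'$.
\item[(b)] Let $d'$ be the point of~$I'$ at relative position $\xi\in[0,1]$, and
let $d\in[\alpha,\beta]$. Then $\nxt(s',t,d')$ follows $\nxt(s,t,d)$ with offset
\[
\theta^+=E(1-2\xi)+\bigl(\alpha+\xi(\beta-\alpha)-d\bigr)
\]
and any tolerance $E^+\ge E$ such that $E^+>|\theta^+|$.
\item[(c)] Consider a sequence of such steps during which both runs last at least
$M+1$ time units, and all new offsets satisfy $|\theta^+|<E_0$. At the end, the
real configuration follows the virtual one with tolerance~$E_0$.
\end{enumerate}
\end{lemma}

The second lemma is the region construction of~\cite{AD94}, at a finer
granularity.

\begin{lemma}\label{lem-regions}
Let $\delta=1/n$ for an integer $n\ge1$. The configurations can be partitioned
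into at most $|L|\,(k(2(M+1)n+1))^k$ \emph{regions} with the following
properties. Two configurations $s,\tilde s$ of the same region are
within~$\delta$. For each weak move from~$s$, there is a weak move
from~$\tilde s$ whose outcomes meet exactly the same regions and whose length
differs by at most~$2\delta$.
\end{lemma}

\section{Approximating permissiveness in timed automata}\label{sec-algo}

\subsection{A finite Markov decision process}

Let $p>0$, let $N\ge4/p$ be an integer, and put $K=\lfloor Np\rfloor-1$. A
\emph{grid state} is a configuration whose clock values are multiples of~$1/N$.
The grid states are the states of a finite Markov decision process $\calD(p,N)$.
Its \emph{actions} are the weak moves $([\alpha,\beta],t)$ such that $\alpha$
and~$\beta$ are multiples of~$1/N$, $\alpha\le M+1$, and the number~$K'$ of
multiples of~$1/N$ in $[\alpha,\beta]$ satisfies $K\le K'<2K$. Their lengths lie
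between $p-3/N$ and~$2p$.

The delay is drawn uniformly among these $K'$ values. We write it as
$d(\xi)=\alpha+\lfloor\xi K'\rfloor/N$, with $\xi$ uniform in $[0,1)$, and write
$o(\xi)$ for the resulting grid state. Note that
\begin{equation}\label{eq-round}
|\alpha+\xi(\beta-\alpha)-d(\xi)|\le1/N.
\end{equation}

Let $U(s)$ be the maximal probability of reaching~$\ell_f$ from~$s$ in
$\calD(p,N)$. We use three standard facts~\cite[Section~10.6]{BK08}. The
function~$U$ is computable in time polynomial in the size of the process. No
action increases $U$ in expectation. A single memoryless strategy~$\pi$ attains
$U$ from all states.

The next lemma uses the digitization argument of~\cite{HMP92}.

\begin{lemma}\label{lem-upper}
$\Val(p)\le U(s_0)$.
\end{lemma}

\begin{proof}
Fix a $p$-permissive strategy. Round the absolute date of each transition down to
a multiple of~$1/N$, and compute the clock values from the rounded dates. This
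maps each history to a grid state. Rounding is monotone and commutes with adding
integers, so the rounded run satisfies the non-strict guards.

Given the history, the next rounded delay ranges over consecutive multiples
of~$1/N$. At least $K$ of them are interior. These are equally likely, and the
two extreme ones are no more likely. The law of the rounded delay is thus a
mixture of uniform laws on sets of at least~$K$ consecutive multiples. Each such
set splits into consecutive sets of size between $K$ and $2K-1$. A set starting
after $M+1$ can be moved to start at $M+1$ without changing its outcomes.

The next grid state is therefore distributed as under a mixture of actions. So
$U$ is a nonnegative supermartingale along the rounded run, and it equals~$1$ at
the target. \qed
\end{proof}

The upper bounds $U(s_0)$ need not converge to $\Val(p)$. For the second
automaton of Example~\ref{ex} and $p=1$, they all equal~$1$. We show that they
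can nevertheless be achieved at a slightly smaller permissiveness.

\subsection{Computing the permissiveness}

\begin{theorem}\label{thm-main}
Given a timed automaton~$\calA$, a rational $0<\lambda<1$ of bit size
$\|\lambda\|$, and a precision $\eta\in\{1/2,1/3,\dots\}$, one can decide whether
$\Perm_\lambda$ is finite and, if so, compute an interval of length~$2\eta$
containing it. This takes time
\[
\bigl(|\calA|\cdot\|\lambda\|\cdot(M+1)/\eta\bigr)^{O(k^2)}.
\]
\end{theorem}

The bound is exponential when all numbers are written in binary. It is polynomial
for a fixed number of clocks when $M$ and~$1/\eta$ are written in unary. We use
the following constants:
\begin{gather*}
E=\eta/3,\qquad B=\lceil4(M+1)/\eta\rceil,\qquad n=\lceil32B/E\rceil,\qquad\delta=1/n,\\
H=2(M+1)n,\qquad R=|L|\,(k(H+1))^k,\qquad\omega=(R(H+2))^{-R},\\
\zeta=\omega/(2H^2),\qquad\kappa=\zeta^{R+1},\qquad\varepsilon=\kappa(1-\lambda)/2.
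\end{gather*}
Let $J$ be the least integer with $(3/4)^J\le\kappa\varepsilon^2/2$, and let
$N=nBJ$. Regions are taken at granularity~$\delta$, so there are at most~$R$ of
them. The grid is much finer than the regions.

\begin{proposition}\label{prop-lower}
Let $2\eta\le p\le M+1$. If $U(s_0)\ge\lambda$ in $\calD(p,N)$, then some
$(p-\eta)$-permissive strategy wins with probability at least~$\lambda$.
\end{proposition}

We measure progress with a potential~$\Psi$ on grid states. It is~$0$ at the
target, and $\Psi(s)=1+\varepsilon-U(s)$ elsewhere. Under~$\pi$, it does not
increase in expectation.

All virtual moves below have length at least $p-5\delta$, and all tolerances are
at most $E+7\delta$. The real moves given by Lemma~\ref{lem-follow}(a) therefore
have length at least $p-2E-19\delta\ge p-\eta$.

The main step turns a small increase of the tolerance into a decrease of the
potential, by a factor that does not depend on~$N$.

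\begin{lemma}\label{lem-climb}
Suppose the real configuration follows, with tolerance~$E$, a non-target grid
state~$s$ with $U(s)>0$. In at most $R$ steps, the player can make the real
configuration follow, with tolerance $E+6\delta$, a random grid state~$\tilde s$
such that $\mathbb E[\Psi(\tilde s)]\le(1-\kappa)\Psi(s)$.
\end{lemma}

\begin{proof}
Write $\psi=\Psi(s)$.

\emph{A gap in the potential.} For each region that contains grid states,
consider their least potential. There are at most $R$ such numbers. The $R+1$
open intervals $(\psi-g,\psi-\zeta g)$, for
$g\in\{\psi,\zeta\psi,\dots,\zeta^R\psi\}$, are disjoint. Fix $g$ such that its
interval contains none of these numbers. Call a grid state \emph{low} if its
potential is less than $\psi-\zeta g$. Target states are low. The region of a low
state contains a grid state of potential at most $\psi-g$.

\emph{A path.} In the Markov chain of~$\pi$, there is a path from~$s$ to the
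target along which $U$ never decreases. Suppose not. Among the states reachable
from~$s$ by nondecreasing paths, take those where $U$ is largest. At each of
them, $U$ is the average of its values at the successors, so the successors
belong to the same set. Then $\pi$ never leaves this set, which contradicts
$U>0$.

Along this path $\Psi\le\psi$. Let $s^*$ be its first state whose action has a
low successor. Call the actions played before~$s^*$ \emph{early}.

Cut $[0,1)$ into $H$ equal \emph{slices}. Actions have length at most~$H\delta$.
By~\eqref{eq-round}, the outcome at relative position~$\xi$ is within~$2\delta$
of $o(\xi')$ when $\xi'$ is in the same slice, and within~$3\delta$ when $\xi'$
is in an adjacent slice.

For an early action, the function $\xi\mapsto\Psi(o(\xi))-(\psi-\zeta g)$ is
nonnegative and has integral at most~$\zeta g$. So each slice contains a point
where it is at most $H\zeta g$. Hence every outcome of an early action, for any
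real delay in its interval, is within~$2\delta$ of a grid state of potential at
most $\psi+H\zeta g$.

\emph{A short path.} Project the path from $s$ to~$s^*$ onto regions, and erase
its loops. Lemma~\ref{lem-regions} lifts the result to a sequence of fewer than
$R$ weak moves, each with a planned delay, leading from~$s$ to the region
of~$s^*$. These moves have lengths between $p-5\delta$ and $(H+2)\delta$. Each of
their outcomes is within~$3\delta$ of a grid state of potential at most
$\psi+H\zeta g$.

The player plays them virtually, using Lemma~\ref{lem-follow} with
$d=\alpha+\xi(\beta-\alpha)$. Almost surely this leaves the tolerance unchanged.
If $d$ is within $\delta/R$ of the planned delay, the player jumps to the planned
configuration and continues. Otherwise, a jump of size~$3\delta$ leads to a grid
state~$\tilde s$ with $\Psi(\tilde s)\le\psi+H\zeta g$, and the procedure stops.
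Each step continues with probability at least $1/(R(H+2))$. The whole plan is
thus completed with probability at least~$\omega$.

\emph{The last step.} If the plan is completed, the player jumps to~$s^*$ and
plays the action $\pi(s^*)$ in the same way. Let $m_j$ be the least potential of
a grid state that shares a region with some $o(\xi)$, for $\xi$ in slice~$j$. The
mean~$\bar m$ of the~$m_j$ is at most~$\psi$, and $\min_jm_j\le\psi-g$.

When $\xi$ falls in slice~$j$, a jump of size~$4\delta$ reaches a grid
state~$\tilde s$ of potential $m'_j=\min\{m_i\mid|i-j|\le1\}$. Telescoping from a
slice where $m_j$ is largest to one where it is smallest gives
\[
\sum_j(m_j-m'_j)\ \ge\ \max_jm_j-\min_jm_j\ \ge\ \bar m-(\psi-g).
\]
The expected potential after this step is therefore at most
$(1-\frac1H)\bar m+\frac1H(\psi-g)\le\psi-g/H$.

In all cases the jumps add up to at most~$6\delta$, and
\[
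\mathbb E[\Psi(\tilde s)]\le\psi-\omega g/H+H\zeta g=\psi-H\zeta g\le(1-\kappa)\psi.
\]
This proves the lemma. \qed
\end{proof}

To apply the lemma again, the tolerance has to come back to~$E$. The random
delays achieve this, without increasing the expected potential.

\begin{proof}[of Proposition~\ref{prop-lower}]
Assume $\ell_0\ne\ell_f$. The virtual run starts in~$s_0$, with offset~$0$ and
tolerance~$E$. The strategy proceeds in \emph{phases}. Each phase applies
Lemma~\ref{lem-climb}, and then \emph{rests} as follows.

During a rest, the virtual run plays~$\pi$. The real move is given by
Lemma~\ref{lem-follow}(a). The virtual delay is $d(\xi)$, where $\xi$ is the
relative position of the real delay. The successive~$\xi$ are independent and
uniform, so the virtual run has exactly the law of the Markov chain of~$\pi$. By
Lemma~\ref{lem-follow}(b) and~\eqref{eq-round}, it suffices to increase the
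tolerance by $1/N$ at each step. A rest has at most $J$ blocks of $B$ steps, so
the tolerance remains at most $E+6\delta+BJ/N=E+7\delta$.

Call a block \emph{good} if all its~$\xi$ satisfy
$|1-2\xi|<(E-\delta)/(E+7\delta)$, and at least half of them satisfy
$\xi\ge1/2$. The first condition fails with probability at most
$8\delta B/E\le1/4$. The second fails with probability at most~$1/2$. So a block
is good with probability at least~$1/4$.

In a good block, all new offsets satisfy $|\theta^+|<E$. Each step with
$\xi\ge1/2$ lasts at least $\eta/2$ in both runs, because $p\ge2\eta$. Both runs
thus last at least $B\eta/4\ge M+1$. By Lemma~\ref{lem-follow}(c), the tolerance
can be reset to~$E$, and the next phase begins.

The player gives up in two cases: when the virtual state satisfies $U=0$ at the
start of a rest or during it, and when none of the $J$ blocks of a rest is good.

Each phase multiplies the expected potential by at most $1-\kappa$, and starts
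with $\Psi\ge\varepsilon$. As $\Psi(s_0)\le2$, the expected number of phases is
at most $2/(\kappa\varepsilon)$. So the play ends almost surely, and the second
case has probability at most $(3/4)^J\cdot2/(\kappa\varepsilon)\le\varepsilon$.
In the first case the final potential is at least~$1$, so this case has
probability at most
$(1-\kappa)\Psi(s_0)\le(1-\kappa)(1-\lambda)+\varepsilon$. Altogether the player
loses with probability at most $(1-\kappa)(1-\lambda)+2\varepsilon=1-\lambda$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
For $p=2\eta,3\eta,\dots,M+1$, test whether $U(s_0)\ge\lambda$ in $\calD(p,N)$.

If all tests succeed, then $\Val(M+1-\eta)>0$ by Proposition~\ref{prop-lower}.
Moves longer than~$M$ only use guards without upper bounds. A path of such
transitions leads to the target, and it can be played with arbitrarily long
intervals. Hence $\Perm_\lambda=\infty$.

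Otherwise, let $p$ be the first value at which the test fails.
Lemma~\ref{lem-upper} gives $\Perm_\lambda\le p$. We also have
$\Perm_\lambda\ge p-2\eta$, either because $p=2\eta$ or by
Proposition~\ref{prop-lower} applied to $p-\eta$.

Finally, $H=O((M+1)^2/\eta^2)$ and $J=O(R^2\log(RH)+\|\lambda\|)$. The process
$\calD(p,N)$ has $|L|\,(N(M+1)+1)^k$ states, and $O(|\calA|N^2(M+1)^2)$ actions
per state. The time bound follows. \qed
\end{proof}

\section{Optimal probabilities and timed games}\label{sec-limits}

This section is independent of the previous one, and reuses some of its letters.

\subsection{Fixing the permissiveness}

A real is \emph{lower semicomputable} if it is the supremum of a computable
sequence of rationals.

\begin{theorem}\label{thm-values}
For every timed automaton and every rational $p>0$, the number $\Val(p)$ is lower
semicomputable. Conversely, given an integer $r\ge1$ and a program enumerating
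rationals whose supremum~$\nu$ lies in $[2^{-r},1-2^{-r}]$, one can construct a
timed automaton with nine clocks such that $\Val(2)=\nu$.
\end{theorem}

The values $0$ and~$1$ occur trivially, so the possible values of $\Val(2)$ are
exactly the lower semicomputable reals of $[0,1]$. Some of these are not
computable~\cite{Spe49}. We can also let $\nu$ be $1-2^{-r}$ if a given Turing
machine halts, and $2^{-r}$ otherwise. Hence no algorithm approximates $\Val(2)$
within a fixed error smaller than~$1/2$.

The first claim is proved in Appendix~\ref{app-lsc}. For the second, no number
can be copied exactly from one clock to another, since all delays are random. We
store data in the \emph{orders of magnitude} of small differences between clocks.
The player waits for chance to produce the next values, and may restart at no
cost. Accepting wrong values exposes the player to a risk that is tiny, yet
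outweighs the remaining chance of winning. Comparing rare events through restarts
goes back to Freivalds~\cite{Fre81} and to Condon and Lipton~\cite{CL89}.

\subsubsection{Two-stack machines.}
Put $m=14r+4$ and $b=4m+1$. Our machines have two stacks over $\{1,\dots,m\}$,
where $m$ is a bottom symbol that is never pushed or popped. Runs begin in a
state~$q_s$, with only~$m$ on each stack. There is an accepting state
$q_a\ne q_s$, and there are two kinds of rules.
\begin{itemize}
\item For each $1\le d<m$, a \emph{digit rule} loops on~$q_s$ and pushes~$d$ on
the first stack.
\item An \emph{ordinary rule} requires the top symbols to be given symbols
$a_1,a_2$, and performs at most one push or pop. It never enters~$q_s$.
\end{itemize}
An accepting run thus consists of a word of digits followed by at least one
ordinary rule. Two stacks simulate a tape, so from any recursively enumerable set
of digit words we can construct a machine accepting exactly that set.

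As in~\cite{SS95}, a stack $u_1\cdots u_h$, with top~$u_1$, is encoded by a
number $y=\sum_iu_ib^{1-i}\in[u_1,u_1+1/4]$. Pushing~$a$ maps $y$ to $a+y/b$, and
popping~$a$ maps it to $b(y-a)$. A rule~$\rho$ therefore acts on the column
vector $(1,y_1,y_2)$ by an invertible matrix~$G_\rho$. Coordinates are numbered
$0,1,2$.

Define the row vectors $\one=(1,1,1)$ and $\sigma=5bm\one$. Let
$\tau_\rho=(2,2,2)$ for digit rules and $\tau_\rho=(4bm,2,2)$ for ordinary rules.
Each entry of $\tau_\rho G_\rho$ is greater than the absolute values of all
entries in the same column of~$G_\rho$. Put $D=4bm+6$. We can thus fix a multiple
$\Lambda>2bD$ of~$b$ such that the integer matrices $F_\rho=\Lambda G_\rho$
satisfy, componentwise and for all possible rules,
\begin{equation}\label{eq-dom}
\tau_\rho F_\rho-\one\ \ge\ \sigma+|\text{row $i$ of }F_\rho|\qquad(i=0,1,2).
\end{equation}

\subsubsection{A game of lotteries.}
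To \emph{draw} a vector~$x$ means to pick $\gamma_0,\gamma_1,\gamma_2$
independently and uniformly in $(0,1)$, and to set $x_i=-\ln\gamma_i$. The vector
has density $e^{-\one x}$ on $\bbR_{>0}^3$. The ratios $x_1/x_0$ and $x_2/x_0$
stand for the two stacks.

Lemma~\ref{lem-machine} below fixes dyadic constants $\varepsilon\in(0,1]$ and
$\kappa_\rho\in(0,1/2]$. Let $C$ be an integer with
$e^C\ge2^{r+4}/\varepsilon$, and put $X=16(m+2)C$. For a rule~$\rho$ and vectors
$x,x'$, let
\[
\Delta=x-F_\rho x',\qquad\Theta=\sigma x-\tau_\rho\Delta-\one x'.
\]
We define two \emph{penalties}:
\begin{align*}
P_\rho(x,x')&=\varepsilon\sum_{i=0}^2 2\cosh\Delta_i
 +\varepsilon\sum_{i=1}^2\sum_{\pm}e^{-x'_0\pm2(x'_i-a_ix'_0)},\\
P_{\rm fin}(x)&=2^{r+2}3^Xe^{-x_0}
 +\varepsilon\sum_{i=1}^2\sum_{\pm}e^{-x_0\pm32(x_i-mx_0)}.
\end{align*}
For digit rules, the double sum in~$P_\rho$ is omitted.

The game is a sequence of \emph{attempts}, each of which traces a run of the
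machine backwards. An attempt starts at $(q_a,x)$, with $x$ freshly drawn. At a
position $(q,x)$, the player may restart with a new attempt, or do one of the
following.
\begin{itemize}
\item Choose a rule~$\rho$ from some state~$q'$ to~$q$. A vector~$x'$ is then
drawn. Having seen it, the player either restarts or enters a lottery. The
lottery leads to $(q',x')$ with probability $\kappa_\rho e^{-\Theta+\sigma x'}$,
and loses the game with probability $\mu\kappa_\rho e^{-\Theta}P_\rho(x,x')$.
\item If $q=q_s$, enter the final lottery. It wins the game with probability
$\mu e^{-\sigma x}$, and loses it with probability
$\mu e^{-\sigma x}P_{\rm fin}(x)$.
\end{itemize}
With the remaining probability, a lottery causes a restart.

We have $\Theta=(\sigma-\tau_\rho)x+(\tau_\rho F_\rho-\one)x'$, with
$\sigma-\tau_\rho\ge\one$ and $5bm\ge32m+1$. By~\eqref{eq-dom}, the probabilities
above are polynomials in the $\gamma_i$ and~$\gamma'_i$ with nonnegative dyadic
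coefficients. We choose a dyadic $\mu>0$ so small that the coefficients of each
lottery sum to at most~$1$.

\begin{lemma}\label{lem-impl}
One can construct a timed automaton with nine clocks for which $\Val(2)$ is the
supremum of the winning probabilities in the game of lotteries.
\end{lemma}

\subsubsection{The gain of an attempt.}
Fix $z>0$. Give an attempt the gain~$z$ if it wins, $-1$ if it loses, and $0$
otherwise. Write $\mu e^{-\sigma x}g_j(q,x)$ for the best expected gain from
$(q,x)$ when at most $j$ more rules may be chosen. By backward induction, the
following equations hold with $\chi=1$:
\begin{align}
g_0(q,x)&=(\chi z-P_{\rm fin}(x))^+\text{ if }q=q_s,\text{ and }0\text{ otherwise},\notag\\
g_{j+1}(q,x)&=\max\Bigl\{g_0(q,x),\notag\\
&\qquad\max_{\rho\colon q'\to q}\kappa_\rho\int_{\bbR_{>0}^3}e^{\tau_\rho\Delta}
 \bigl(\chi g_j(q',x')-P_\rho(x,x')\bigr)^+dx'\Bigr\}.\label{eq-gain}
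\end{align}
For timed games we will also need the functions defined by these equations with
$\chi=4$. We compare them with the scalar maps
\[
h_\rho(g)=\frac{\kappa_\rho}{|\det F_\rho|}\int_{\bbR^3}e^{\tau_\rho\Delta}
 \Bigl(g-\varepsilon\sum_i2\cosh\Delta_i\Bigr)^+d\Delta.
\]
These maps are computable, continuous and nondecreasing, and they vanish on
$[0,6\varepsilon]$. For a run~$w$ of the machine, define $h^\chi_w(z)=\chi z$ if
$w$ is empty, and $h^\chi_{w\rho}(z)=h_\rho(\chi h^\chi_w(z))$. We write $h_w$
for~$h^1_w$.

\begin{lemma}\label{lem-sim}
Let $0<z\le2^r$ and $\chi\in\{1,4\}$.
\begin{enumerate}
\item[(a)] If $g_j(q,x)>0$, then $g_j(q,x)\le h^\chi_w(z)$ for some run~$w$ ending
in~$q$.
\item[(b)] If $\chi=1$ and $w$ is an accepting run with $h_w(z)>0$, then
$g_{|w|}(q_a,\cdot)$ is positive on a set of positive measure.
\end{enumerate}
\end{lemma}

So, for $\chi=1$, an attempt can have positive expected gain exactly when some
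accepting run has $h_w(z)>0$. The maps of the digit rules are expanding. This
lets the machine compare $z$ with $z^*=1/\nu-1\in[2^{-r},2^r)$.

\begin{lemma}\label{lem-machine}
One can compute $\varepsilon$ and the $\kappa_\rho$ from~$r$, and then a machine
from the program for~$\nu$, with the following properties. Every accepting
run~$w$ has $h_w(z^*)=0$. For every $z\in(z^*,2^r]$, some accepting run~$w$ has
$h_w(z)>0$.
\end{lemma}

\begin{proof}
Let $\kappa_\rho=1/2$ for ordinary rules, and $\kappa_\rho=2^{-d_0-d}$ for the
digit~$d$, with $d_0\ge0$ to be chosen. The matrices of all digit rules have the
same determinant $f>0$. Substituting $e^{\Delta_i}=gu_i/\varepsilon$ shows that
the map of digit~$d$ is $2^{-d}h$, where
\[
h(g)=\frac{g^7\,Q(g/\varepsilon)}{2^{d_0}f\varepsilon^6},\qquad
Q(t)=\int_{\bbR_{>0}^3}u_0u_1u_2\Bigl(1-\sum_i\bigl(u_i+\tfrac1{t^2u_i}\bigr)\Bigr)^+du.
\]
The function~$Q$ is nondecreasing and has a finite positive limit. For an
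ordinary rule and fixed $g>0$, the value $h_\rho(g)$ tends to infinity as
$\varepsilon\to0$. So, for small~$\varepsilon$ and a suitable~$d_0$,
\[
1<h(2^{-r}),\qquad h(2^r)<2^{14r+3},\qquad
h_\rho(2^{-r})>2^{-r}\ \text{ for all ordinary }\rho.
\]
These are finitely many strict inequalities between computable reals, so a search
finds $\varepsilon$ and~$d_0$.

Let the machine accept the digit words~$u$ such that $h_u(z^*)<\varepsilon$. This
set is recursively enumerable, because $z^*$ is the infimum of a computable
sequence. In an accepting run, the first ordinary rule sends $h_u(z^*)$ to~$0$,
and later rules keep it there.

Now let $z\in(z^*,2^r]$. For each $g\in[2^{-r},2^r]$, some digit~$d$ gives
$2^{-d}h(g)\in[1/2,1)$. We can thus choose digits forever so that the images
of~$z$ stay in $[2^{-r},2^r]$. Since $h(tg)\le t^7h(g)$ for $0\le t\le1$, the
images of~$z^*$ tend to~$0$. Some prefix is therefore accepted. The ordinary rules
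of its accepting run keep the image of~$z$ at least~$2^{-r}$. \qed
\end{proof}

\begin{proof}[of the second claim of Theorem~\ref{thm-values}]
For $z=z^*$, Lemmas~\ref{lem-sim}(a) and~\ref{lem-machine} give
$g_j(q_a,\cdot)=0$ for all~$j$. Letting $j$ tend to infinity, every attempt
satisfies $z^*\Pr[\text{win}]\le\Pr[\text{lose}]$, whatever the past. Summing over
attempts gives the same inequality for the whole game. Hence
$\Pr[\text{win}]\le1/(1+z^*)=\nu$.

For $z\in(z^*,2^r]$, Lemmas~\ref{lem-sim}(b) and~\ref{lem-machine} give a way of
playing one attempt, with boundedly many rules, such that
$z\Pr[\text{win}]>\Pr[\text{lose}]$. Repeating it wins with probability greater
than $1/(1+z)$. Now let $z$ tend to~$z^*$ and apply Lemma~\ref{lem-impl}. \qed
\end{proof}

\subsection{Adding a second player}

In a \emph{turn-based timed game}, some locations belong to a second player.
There, this player chooses an exact delay and a transition enabled after that
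delay. The other locations are played as before. Now $\Val(p)$ is the supremum of
the winning probabilities that $p$-permissive strategies guarantee against the
second player. Theorem~\ref{thm-main} does not extend to this setting, even when
the second player never has a choice.

\begin{theorem}\label{thm-games}
For each rational $0<\lambda<1$ there is a number~$p_0$ with the following
property. For every even integer $P>p_0$, no algorithm distinguishes the
nine-clock turn-based timed games with $\Perm_\lambda\ge P$ from those with
$\Perm_\lambda\le p_0$.
\end{theorem}

\begin{proof}
Choose $r$ with $1/(1+2^r)<\lambda\le1-2^{-r}$. Take the machine of
Lemma~\ref{lem-machine} for $\nu=1-2^{-r}$, and make it simulate a given Turing
machine before it accepts. If the Turing machine halts, the conclusions of
Lemma~\ref{lem-machine} still hold. Otherwise there is no accepting run.

Use the construction of Appendix~\ref{app-impl}, with the following change. The
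transitions of the first player have the single guard $u\le P$, and reset~$u$.
Each is followed by a location of the second player, which reads the integer
parts of the live clocks through the guards
$u=0\wedge\bigwedge_c(n_c\le c<n_c+1)$. Exactly one of these guards holds.

A $P$-permissive strategy has to play $[0,P]$, so the delays are uniform
modulo~$2$ and the game of lotteries is simulated exactly. If the Turing machine
halts, then $\Val(P)=\nu\ge\lambda$.

Suppose that it does not halt. A draw or a lottery uses at most $n_0$ random
delays, where $n_0$ depends only on~$r$. Put $p_0=4n_0$. A uniform point of an
interval of length at least~$p_0$, taken modulo~$2$, has a density between
$1-2/p_0$ and $1+2/p_0$ times the uniform one. Given the past, the result of each
step of a draw or lottery depends only on its delay modulo~$2$. So, under a
$p_0$-permissive strategy, the density of each draw and the probabilities of each
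lottery are within a factor~$2$ of their nominal values.

For $a,a'\ge0$ we have $2(2a-a'/2)^+=(4a-a')^+$. By induction on~$j$, the
expected gain of an attempt from $(q,x)$ is then at most
$\mu e^{-\sigma x}g_j(q,x)$, where $g_j$ is given by~\eqref{eq-gain} with
$\chi=4$. For $z=2^r$, Lemma~\ref{lem-sim}(a) gives $g_j(q_a,\cdot)=0$. Summing
over attempts as before yields $\Val(p_0)\le1/(1+2^r)<\lambda$. \qed
\end{proof}

\section{Conclusions and perspectives}

The amount of uniform jitter that a timed automaton tolerates at a rational
confidence $0<\lambda<1$ can be approximated in exponential time, by solving
finite Markov decision processes. The optimal probability at a fixed
permissiveness cannot be approximated, and neither can the permissiveness of
turn-based games.

Several questions remain. Our grid becomes finer as $\lambda$ approaches~$1$, and
we have not treated $\lambda=1$. We have not addressed the exact comparison of
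$\Perm_\lambda$ with a rational, or lower bounds on the complexity of
approximating it. It would also be of interest to handle other distributions of
delays, and to find the least number of clocks for which
Theorem~\ref{thm-values} holds.

\begin{thebibliography}{BKKNR15}
\bibitem[ABKMT16]{ABKMT16} S.~Akshay, P.~Bouyer, S.~N. Krishna, L.~Manasa, and
A.~Trivedi. Stochastic timed games revisited. In \emph{MFCS}, 2016.
arXiv:1607.05671.
\bibitem[AD94]{AD94} R.~Alur and D.~L. Dill. A theory of timed automata.
\emph{Theor. Comput. Sci.}, 126(2):183--235, 1994.
\bibitem[BF09]{BF09} P.~Bouyer and V.~Forejt. Reachability in stochastic timed
games. In \emph{ICALP}, 2009.
\bibitem[BFM15]{BFM15} P.~Bouyer, E.~Fang, and N.~Markey. Permissive strategies in
timed automata and games. In \emph{AVoCS}, ECEASST~72, 2015.
\bibitem[BK08]{BK08} C.~Baier and J.-P. Katoen. \emph{Principles of Model
Checking}. MIT Press, 2008.
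\bibitem[BKKNR15]{BKKNR15} T.~Br\'azdil, \v{L}.~Koren\v{c}iak, J.~Kr\v{c}\'al,
P.~Novotn\'y, and V.~\v{R}eh\'ak. Optimizing performance of continuous-time
stochastic systems using timeout synthesis. In \emph{QEST}, 2015.
arXiv:1407.4777.
\bibitem[BMS15]{BMS15} P.~Bouyer, N.~Markey, and O.~Sankur. Robust reachability in
timed automata and games: a game-based approach. \emph{Theor. Comput. Sci.},
563:43--74, 2015.
\bibitem[CHP11]{CHP11} K.~Chatterjee, T.~A. Henzinger, and V.~S. Prabhu. Timed
parity games: complexity and robustness. \emph{Log. Methods Comput. Sci.}, 7(4),
2011.
\bibitem[CJMM20]{CJMM20} E.~Clement, T.~J\'eron, N.~Markey, and D.~Mentr\'e.
Computing maximally-permissive strategies in acyclic timed automata. In
\emph{FORMATS}, 2020. arXiv:2007.01815.
\bibitem[CL89]{CL89} A.~Condon and R.~J. Lipton. On the complexity of space
bounded interactive proofs. In \emph{FOCS}, 1989.
\bibitem[DDMR08]{DDMR08} M.~De~Wulf, L.~Doyen, N.~Markey, and J.-F. Raskin. Robust
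safety of timed automata. \emph{Formal Methods Syst. Des.}, 33:45--84, 2008.
\bibitem[Fre81]{Fre81} R.~Freivalds. Probabilistic two-way machines. In
\emph{MFCS}, 1981.
\bibitem[GKMW22]{GKMW22} K.~Grover, J.~K\v{r}et\'{\i}nsk\'y, T.~Meggendorfer, and
M.~Weininger. Anytime guarantees for reachability in uncountable Markov decision
processes. In \emph{CONCUR}, 2022. arXiv:2008.04824.
\bibitem[HMP92]{HMP92} T.~A. Henzinger, Z.~Manna, and A.~Pnueli. What good are
digital clocks? In \emph{ICALP}, 1992.
\bibitem[ORS14]{ORS14} Y.~Oualhadj, P.-A. Reynier, and O.~Sankur. Probabilistic
robust timed games. In \emph{CONCUR}, LNCS 8704, pages 203--217, 2014.
\bibitem[Pur00]{Pur00} A.~Puri. Dynamical properties of timed automata.
\emph{Discrete Event Dyn. Syst.}, 10:87--113, 2000.
\bibitem[Spe49]{Spe49} E.~Specker. Nicht konstruktiv beweisbare S\"atze der
Analysis. \emph{J. Symb. Log.}, 14(3):145--158, 1949.
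\bibitem[SS95]{SS95} H.~T. Siegelmann and E.~D. Sontag. On the computational power
of neural nets. \emph{J. Comput. Syst. Sci.}, 50(1):132--150, 1995.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec-defs}}

\begin{proof}[of Lemma~\ref{lem-follow}]
(a) The lower end of~$I'$ is positive, since $|\theta|<E$. For $d'\in I'$ and each
clock~$c$,
\[
v(c)+\alpha<v'(c)+d'<v(c)+\beta.
\]
The non-strict constraints on~$c$ hold at both extremes, so the original
constraints hold strictly between them.

(b) We have $d'=\alpha-\theta+E+\xi(\beta-\alpha-2E)$, so
$\theta^+=\theta+d'-d$. Call $v'(c)-v(c)-\theta$ the \emph{error} of~$c$. Letting
time elapse and replacing $\theta$ with~$\theta^+$ leaves the error unchanged.
Resetting~$c$ sets it to $-\theta^+$. Capping moves $v'(c)-v(c)$ towards~$0$,
hence moves the error towards $-\theta^+$. All errors thus remain less than~$E^+$
in absolute value.

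(c) Suppose that $c$ is reset during the sequence. By the argument for~(b), its
error is less than~$E_0$ in absolute value from then on. If $c$ is not reset, it
ends at $M+1$ in both runs, and its error is the opposite of the last offset.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem-regions}]
Put $(\ell,v)$ and $(\ell,\tilde v)$ in the same region if there is an increasing
bijection~$\varphi$ of~$\bbR$ such that $\varphi(0)=0$,
$\varphi(a+\delta)=\varphi(a)+\delta$ for all~$a$, and
$\varphi(-v(c))=-\tilde v(c)$ for all~$c$. A region is determined by the location,
the position of each clock among the multiples of~$\delta$, and the order of the
clock values modulo~$\delta$. This gives the stated count. The map~$\varphi$ fixes
all multiples of~$\delta$, so it moves each point by at most~$\delta$.

For $d\ge0$, the map $a\mapsto\varphi(a+d)-\varphi(d)$ is a bijection of the same
kind. It sends $-(v(c)+d)$ to $-(\tilde v(c)+\varphi(d))$, and it fixes the
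integers. So $v+d$ and $\tilde v+\varphi(d)$ satisfy the same constraints, and
they lie in the same region after capping and resetting. The weak move
$([\varphi(\alpha),\varphi(\beta)],t)$ is as required. \qed
\end{proof}

\section{Proofs of Section~\ref{sec-limits}}

\subsection{Proof of Lemma~\ref{lem-impl}}\label{app-impl}

We use a clock~$u$, which every transition resets, and two banks of four clocks.
The banks hold $x$ and~$x'$, and exchange roles after each rule. A bank clock is
\emph{live} if it has been reset in the draw of the current $x$ or~$x'$. This
happened a bounded number of steps ago. Every transition has a guard of the form
\[
u\le2\ \wedge\bigwedge_{c\text{ live}}n_c\le c\le n_c+3,
\]
and there is one copy of it for each of the finitely many relevant tuples $(n_c)$
of natural numbers.

The only possible interval of length at least~$2$ is $[0,2]$. It is allowed
exactly when $n_c\le v(c)\le n_c+1$ for all live clocks. A live clock is either
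zero or almost surely not an integer. So some copy is always allowed, and almost
surely it is the one with $n_c=\lfloor v(c)\rfloor$. The automaton can thus run a
finite-state program that repeatedly reads the integer parts of the live clocks,
offers a choice to the player if needed, waits for a uniform delay in $[0,2]$,
and resets some clocks. Such a program can perform three operations.
\begin{itemize}
\item \emph{A draw.} Reset the clocks $c_0,\dots,c_3$ of a bank in four
consecutive steps. Write $c_i-c_{i+1}=n_i+\gamma_i$, with $n_i$ an integer and
$0\le\gamma_i<1$. The $\gamma_i$ are independent and uniform. The program
stores~$n_i$, which equals $\lfloor c_i\rfloor$ just after $c_{i+1}$ is reset.
\item \emph{A coin of bias~$\gamma_i$.} Wait one step, and test whether
$\lfloor c_i\rfloor-\lfloor c_{i+1}\rfloor=n_i+1$. This holds when the fractional
part of $c_{i+1}$ is at least $1-\gamma_i$. Given the past, that has
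probability~$\gamma_i$.
\item \emph{A fair coin.} Wait one step, and read the parity of the integer part
of a live clock.
\end{itemize}

In a lottery, fair coins select each monomial with probability equal to its
coefficient. One biased coin is then tossed for each factor of that monomial. If
all succeed, the program produces the outcome to which the monomial belongs. In
all other cases it restarts. Winning leads to~$\ell_f$, and losing to a sink.

Each operation has the stated law given the entire past, and giving up never
helps. So the player has exactly the choices of the game of lotteries. \qed

\subsection{Proof of Lemma~\ref{lem-sim}}

\paragraph{A bound on the scalar maps.}
The integrand of $h_\rho(g)$ vanishes unless all
$\Delta_i\le\ln(g/\varepsilon)$, and $|\det F_\rho|\ge1$. Hence
$h_\rho(g)\le g\,(g/\varepsilon)^{|\tau_\rho|}$, where $|\tau_\rho|\le D-2$ is the
sum of the entries of~$\tau_\rho$. Also $\chi^2z\le\varepsilon e^C$ and
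$\chi\le e^C$. Induction gives
\begin{equation}\label{eq-crude}
\chi\,h^\chi_w(z)\le\varepsilon\exp(CD^{|w|}).
\end{equation}

\paragraph{Proof of (a).}
Let $w$ be a run of length~$l$ whose final stacks have codes $y_1,y_2$ and heights
$\eta_1,\eta_2\ge1$. Say that $x$ is \emph{close to}~$w$ if
\[
x_0\ge X(2bD)^l\qquad\text{and}\qquad
\Bigl|\frac{x_i}{x_0}-y_i\Bigr|\le\frac{(2-2^{-l})\,b^{1-\eta_i}}{16}\quad(i=1,2).
\]
These errors are less than~$1/8$. We prove~(a) by induction on~$j$, with the
further requirements that $|w|\le j$ and that $x$ be close to~$w$.

If $g_0(q,x)>0$, then $q=q_s$ and $P_{\rm fin}(x)<\chi z\le2^{r+2}$. The first
term of $P_{\rm fin}$ gives $x_0>X$. The others give
$32|x_i-mx_0|<x_0+C\le2x_0$. So $x$ is close to the empty run, and
$g_0(q,x)\le\chi z$.

Now suppose that $g_{j+1}(q,x)>0$ is given by the integral of a rule
$\rho\colon q'\to q$. Take any~$x'$ where the integrand is positive. By induction,
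$x'$ is close to a run~$w$ of length $l\le j$ that ends in~$q'$ and satisfies
$g_j(q',x')\le h^\chi_w(z)$. By~\eqref{eq-crude},
$P_\rho(x,x')<\varepsilon\exp(CD^l)$. In particular $|\Delta_i|<CD^l$ for all~$i$.

We first check that $w\rho$ is a run. This is clear for a digit rule. For an
ordinary rule, the bound on the penalty gives
\[
2|x'_i-a_ix'_0|<x'_0+CD^l\le\tfrac54x'_0.
\]
Thus $|y_i-a_i|<5/8+1/8=3/4$, which forces the top symbol of stack~$i$ to
be~$a_i$.

We next check that $x$ is close to~$w\rho$. First,
\[
x_0=\Lambda x'_0+\Delta_0\ge(\Lambda-1)x'_0\ge X(2bD)^{l+1}.
\]
Let $y_i^+$ and $\eta_i^+\le l+2$ be the new codes and heights, and put
$\hat y_i=(G_\rho x')_i/x'_0$. The rule multiplies errors on stack~$i$ by
$b^{\eta_i-\eta_i^+}$. So
$|\hat y_i-y_i^+|\le(2-2^{-l})b^{1-\eta_i^+}/16$, and $|\hat y_i|\le m+1$.
Moreover,
\[
\Bigl|\frac{x_i}{x_0}-\hat y_i\Bigr|=\frac{|\Delta_i-\hat y_i\Delta_0|}{x_0}
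\le\frac{(m+2)CD^l}{X(2bD)^{l+1}}\le\frac{2^{-l-1}\,b^{1-\eta_i^+}}{16}.
\]
Adding the two errors gives the required bound.

As $x'$ varies, only finitely many runs~$w$ arise. Choose one for which
$h^\chi_w(z)$ is largest. In~\eqref{eq-gain}, replace $g_j(q',x')$ with this
number, drop the double sum of~$P_\rho$, and change variables to~$\Delta$. This
gives $g_{j+1}(q,x)\le h_\rho(\chi h^\chi_w(z))=h^\chi_{w\rho}(z)$.

\paragraph{Proof of (b).}
For a run~$w$ ending in~$q$ with codes $y_1,y_2$, put
$Y_w=\Lambda^{|w|}(1,y_1,y_2)$. This vector has positive entries, and
$Y_{w\rho}=F_\rho Y_w$. We show by induction on~$w$ that, for each fixed
$a\in\bbR^3$,
\[
\liminf_{t\to\infty}\ g_{|w|}(q,\,tY_w+a)\ \ge\ h_w(z).
\]
For the empty run, this holds because $P_{\rm fin}(tY_w+a)$ tends to~$0$.

For a run $w\rho$, change variables to~$\Delta$ in~\eqref{eq-gain}. Then
$x'=tY_w+F_\rho^{-1}(a-\Delta)$. For each fixed~$\Delta$, this vector is eventually
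positive. The double sum of $P_\rho$ tends to~$0$, because $|y_i-a_i|\le1/4$. The
induction hypothesis and Fatou's lemma give the claim.

A last application of Fatou's lemma, over $a\in[0,1]^3$, proves~(b). \qed

\subsection{Proof of the first claim of Theorem~\ref{thm-values}}\label{app-lsc}

Let $V_j$ be the optimal probability of winning within $j$ steps, so that
$\Val(p)=\sup_jV_j$. Let $d$ be the denominator of~$p$, and let $N$ be a multiple
of~$d$. Write $t_0=0,t_1,\dots$ for the dates of a history, and
$\hat t_i=\lfloor Nt_i\rfloor/N$. Call the history \emph{generic} if no difference
$\hat t_i-\hat t_l$, with $i\ne l$, is a multiple of~$1/d$. In that case
$t_i-t_l$ and $\hat t_i-\hat t_l$ compare in the same way with every multiple
of~$1/d$.

The dates at which a given transition can be taken next form an interval, its
\emph{window}. Its finite ends have the form $t_i+n$ with $n$ an integer.
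Replacing each $t_i$ with $\hat t_i$ gives the \emph{rounded window}. For a
generic history, the window contains a compact interval of length~$p$ if and only
if the rounded window does. Their ends differ by less than~$1/N$.

Consider the following discrete process on rounded histories. The player picks a
transition whose rounded window contains a compact interval of length~$p$. The
player then picks, in the closure of that window, an interval of length at
least~$p$ whose ends are multiples of~$1/N$. The next date is uniform among the
multiples of $1/N$ in this interval. The player loses if the history ceases to be
generic.

After a generic history, a move of either process can be matched in the other,
with the same transition and with ends displaced by at most~$2/N$. The laws of the
next rounded date then differ by $O(1/(Np))$ in total variation. Each of the first
$j$ steps destroys genericity with probability $O(j(d+1/p)/N)$. By coupling, the
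optimal $j$-step probabilities of the two processes differ by at most $C_j/N$,
where $C_j$ is computable from $j$ and~$p$. The coupling uses randomized
strategies, which do no better than deterministic ones.

A deterministic $j$-step strategy of the discrete process is a finite tree, and
its winning probability~$w$ is a computable rational. Hence $\Val(p)$ is the
supremum of the numbers $w-C_j/N$ over all $j$, all~$N$ and all such trees. These
numbers can be enumerated. \qed

\end{document}
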